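# Exact Evaluations in Additive Tree-Structured Bayesian Optimization: What Randomization and Adaptivity Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluation of an additive tree-structured function involves every vertex of a path but returns one number. We ask how many of these vertices it can inform. For the Add-Tree covariance function with $d$-dimensional Matérn-$\nu$ components, we determine how the number of exact evaluations needed for optimization depends on the tree. The answer involves one family of tree parameters $W_\beta$. With $\alpha=d/(2\nu)$ and $M$ the height, accuracy $\varepsilon$ costs $\varepsilon^{-2\alpha}$ times $W_{\alpha+1}$ for deterministic algorithms, $W_\alpha$ for non-adaptive randomized algorithms, and $W_{\alpha-1}+M^\alpha$ for adaptive randomized algorithms. These bounds hold once $\varepsilon$ is polynomially small in the size of the tree. The first two are sharp up to constants on every tree. The third is sharp when $\alpha>1$, and when $\alpha<1$ and there are at least $M$ leaves. We settle the remaining cases up to powers of $\log M$. Randomization and adaptivity can each save a factor of order $M$, although neither helps for a single Matérn kernel.

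## 1 Introduction

Many tuning problems have conditional parameters: a categorical choice decides which continuous variables are present. Ma and Blaschko [1] describe such a space by a tree. Each vertex carries a continuous variable, an input selects a root-to-leaf path, and the objective is a sum of vertex functions along that path. Their Add-Tree covariance function lets Bayesian optimization (BO) share observations between overlapping paths.

Sharing suggests that an evaluation should count toward every vertex on its path. On the other hand, it supplies only one linear equation, which suggests that it should count once. The two ways of counting can differ by the height of the tree. This paper asks which one is correct when evaluations are exact.

Each is correct for a different class of algorithms. A deterministic algorithm, however adaptive, must in effect divide its evaluations among the vertices. A randomized algorithm can use an evaluation at all vertices of its path at once. If it is also adaptive, it can do better still, by using a small sample from many vertices to decide which paths need a fine resolution.

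After reviewing related work, we formulate the problem in Section 2 and define the tree parameters in Section 3. Section 4 gives the algorithms and theoretical results, Section 5 evaluates them on examples, and Section 6 concludes. All proofs are in the appendix.

### 1.1 Related Work

#### 1.1.1 Bayesian Optimization

Tree-structured models were studied in [1], [2]. The additive models of [3] correspond to trees with one leaf. The regret bounds in [1], [3] concern noisy observations.

For exact observations and one Matérn kernel, Bull [4] showed that the minimax error after $n$ evaluations has order $n^{-\nu/d}$, with or without randomization. Random exploration is analyzed through the posterior variance in [5], and [6] gives metric entropy lower bounds for deterministic algorithms. These results do not determine the dependence on a tree. Corollary 9 shows that a uniform bound on the posterior variance cannot give our randomized bounds.

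#### 1.1.2 Randomization and Adaptivity

Randomization helps uniform approximation in Hilbert spaces when arbitrary linear measurements are allowed [7], [8]. Heinrich [9] showed that adaptivity can help randomized algorithms for linear problems. General limits on these gains appear in [10], and Krieg [11] compares randomized and deterministic optimization over arbitrary convex symmetric classes. Thus the existence of gaps is known. Our contribution is to find their size for a covariance function used in BO, with function values only. To our knowledge this is new even for ordinary additive models.

We borrow several ideas. Tyagi and Vybíral [12] obtain compressed sensing measurements from point queries of additive models with few active components. Here every component may be active, and sparsity comes from smoothness. Hashing with a median comes from CountSketch [13], and our multiscale expansion is an interpolating wavelet expansion [14]. Estimating norms from a pilot sample before allocating the budget is the strategy of [9].

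## 2 Problem Formulation

Let $\mathcal T$ be a finite tree with vertex set $V$, root $r$ and leaf set $P$. A *path* $l$ runs from the root to a leaf. The height $M$ is the largest number of vertices on a path, and $J=\log_2(2M)$. The subtree rooted at $v$ has height $h_v$ and has $P_v$ leaves.

An input $x$ consists of a path $l$ and a point $x_v\in\Omega=[0,1]^d$ for each $v\in l$. Let $k_\nu$ be a Matérn kernel with smoothness $\nu>0$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ on $\Omega$ consists of the restrictions of functions in $H^s(\mathbb R^d)$, where $s=\nu+d/2$, with an equivalent norm [15, Ch. 10]. Put
$$\alpha=\frac d{2\nu}.$$
The constants $c,C>0$, and those hidden by $\asymp$, depend only on $d$ and $k_\nu$. They never depend on the tree.

**Definition 1 (Function class).** The Add-Tree covariance function [1] is $k_{\mathcal T}(x,x')=\sum_{v\in l\cap l'}k_\nu(x_v,x'_v)$. By the rule for sums of kernels [16], the unit ball of its RKHS is
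$$\mathcal B=\Big\{f:\ f(x)=\sum_{v\in l}f_v(x_v),\quad \sum_{v\in V}\|f_v\|_{\mathcal H}^2\le1\Big\}.$$

**Definition 2 (Evaluation complexity).** An algorithm observes at most $n$ exact values of $f$ and returns an input $\hat x$. It *succeeds* if $f(\hat x)\ge\max f-\varepsilon$. The least $n$ that allows success with probability at least $2/3$ for every $f\in\mathcal B$ is denoted by

- $N^{\rm det}(\varepsilon)$ for deterministic algorithms, which may be adaptive;
- $N^{\rm non}(\varepsilon)$ for randomized algorithms that choose all evaluation points before seeing any value;
- $N^{\rm ada}(\varepsilon)$ for adaptive randomized algorithms.

## 3 The Widths of a Tree

**Definition 3 (Width).** For $\beta>0$, set $W_\beta(v)=1$ at a leaf and
$$W_\beta(v)=\bigg(1+\Big(\sum_{u\text{ child of }v}W_\beta(u)\Big)^{1/\beta}\bigg)^{\beta}$$
elsewhere. The *$\beta$-width* of $\mathcal T$ is $W_\beta=W_\beta(r)$. For $\beta\le0$, set $W_\beta=|P|$.

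The width is nondecreasing in $\beta$. It counts the leaves at $\beta=0$ and the vertices at $\beta=1$. It arises from dividing an error tolerance among the vertices of each path.

**Lemma 4 (Shares).** *For $\beta>0$ there are numbers $\sigma_v\in(0,1]$, the $\beta$-shares, that sum to one along every path and have the following property. The numbers $w_v=\sigma_v^{-\beta}$ satisfy $w_r=W_\beta$, and $w_v=\sum_{u\text{ child of }v}w_u$ at every internal vertex. Moreover,*
$$\sum_vw_v\sigma_v=W_\beta,\qquad W_\beta\le|P|M^\beta.\tag{1}$$

To see why three consecutive indices occur, suppose we resolve $f_v$ on $\varepsilon^{-2\alpha}\sigma_v^{-\alpha}$ cells. The error along any path is then $O(\varepsilon)$. Paying separately for every vertex leads to $\beta=\alpha+1$. Paying once for a whole path leads to $\beta=\alpha$. Inspecting only a fraction $\sigma_v$ of the cells, which is enough to detect trouble somewhere on a path, leads to $\beta=\alpha-1$.

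## 4 Optimization from Exact Evaluations

Throughout, put
$$L=\varepsilon^{-2\alpha},\qquad\eta=\varepsilon^{1+\alpha/4}.$$
We call $\varepsilon$ *small* if $\varepsilon\le(2|V|)^{-C_*}$ for a sufficiently large constant $C_*$.

### 4.1 Inference along a Path

Fix an integer $\kappa>\max(s,1)$. On a dyadic cube $Q\subseteq\Omega$, let $I_Qg$ be the tensor-product polynomial interpolant of $g$ at $\kappa^d$ equispaced nodes. For a dyadic child $Q'$ of $Q$ and a node $z$ of $Q'$, call
$$\theta(g)=g(z)-I_Qg(z)$$
a *coefficient*. Its *size* is $\tau(\theta)=1/\mathrm{vol}(Q)$. Its *type* is the position of $(Q',z)$ relative to $Q$. The number of types is constant, and at most $CK$ coefficients have size at most $K$.

Let $\chi_\theta$ be the Lagrange polynomial of $z$ on $Q'$, extended by zero. For this purpose cubes are half-open, except at the boundary of $\Omega$.

**Lemma 5.** *Every $g\in\mathcal H$ equals $I_\Omega g+\sum_\theta\theta(g)\chi_\theta$, summed in order of size. Furthermore:*

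1. *For each size $\tau$, $\|\sum_{\tau(\theta)=\tau}a_\theta\chi_\theta\|_\infty\le C\max|a_\theta|$.*
2. *$\sum_\theta\tau(\theta)^{1/\alpha}\theta(g)^2\le C\|g\|_{\mathcal H}^2$.*
3. *Dropping all sizes above $K\ge1$ causes a uniform error of at most $C\|g\|_{\mathcal H}K^{-1/(2\alpha)}$.*
4. *If $\|g\|_{\mathcal H}\le1$ and $0<\delta\le1$, at most $C\delta^{-2\alpha/(\alpha+1)}$ coefficients have $|\theta(g)|>\delta$.*

On the cube $z_Q+2^{-j}\Omega$, a coefficient has the form
$$\theta(g)=\sum_i a_i\,g(z_Q+2^{-j}y_i),\qquad\sum_ia_i=0,\tag{2}$$
where the constantly many pairs $(a_i,y_i)$ depend only on the type.

Now fix a path and a type, and choose at most one coefficient of that type at each vertex of the path. Let $x^{(i)}$ use the $i$-th point of (2) at the chosen vertices and the point $0$ at the others. Then $\sum_ia_if(x^{(i)})$ is exactly the sum of the chosen coefficients. We call this a *path measurement*. It costs $O(1)$ evaluations.

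In particular, any single $\theta(f_v)$ can be read at constant cost. The *base part* $\sum_{v\in l}I_\Omega f_v(x_v)$ can be found for all paths with $C|V|$ evaluations: evaluate each path at zero, and vary one $x_v$ at a time.

By part 4 of Lemma 5, almost all of the first $L$ coefficients are much smaller than $\varepsilon$. Randomly grouped coefficients therefore rarely interfere. Call $(b_v)$ a *budget* if $b_v\ge1$ and $b_v\ge\sum_{u\text{ child of }v}b_u$ for all $v$.

> **Algorithm 1: Path sketch**
>
> **Input:** a budget $(b_v)$ and, at each vertex $v$, a list of at most $Lb_v$ coefficients.
>
> 1. Create at most $2Lb_r$ slots, each labelled by a path, so that at least $Lb_v$ slots pass through each $v$.
> 2. Independently for each type and vertex, assign the listed coefficients to the slots through that vertex by a uniformly random injection.
> 3. Make one path measurement for each type and slot. Use it as the estimate of every coefficient it contains.
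> 4. Repeat steps 2–3 a constant number of times and return the medians.

**Proposition 6.** *Let $\varepsilon$ be small, $b_r\le L$ and $f\in\mathcal B$. Algorithm 1 is non-adaptive and uses at most $CLb_r$ evaluations. With probability at least $0.99$, every estimate has error at most $\eta$.*

### 4.2 Adaptive Refinement

Index the coefficients of all vertices by $i$, with values $\theta_i$ and sizes $\tau_i$. Put
$$t_i=\tau_i/L,\qquad q_i=t_i^{-1/\alpha}.$$
If $\alpha>1$, let $\sigma_v$ be the $(\alpha-1)$-shares and set $T_v=\min(M,1/\sigma_v)^\alpha$. Otherwise set $T_v=M^\alpha$. A coefficient at $v$ is *coarse* if $t_i\le1$, *intermediate* if $1<t_i\le T_v$, and *fine* otherwise. Finally, let
$$B=\begin{cases}M^\alpha,&\alpha>1,\\ MJ^2,&\alpha=1,\\ M,&\alpha<1.\end{cases}$$

> **Algorithm 2: Adaptive refinement**
>
> 1. Find the base part. Sample each intermediate coefficient independently with probability $q_i$. Apply Algorithm 1 to the coarse and the sampled coefficients, obtaining estimates $\hat\theta_i$.
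> 2. Put $\hat e_i=4\tau_i^{1/\alpha}\hat\theta_i^2$ if $|\hat\theta_i|>2\eta$, and $\hat e_i=0$ otherwise. Let $G_v$ be the sum of $\hat e_i/q_i$ over the sampled coefficients in the subtree of $v$.
> 3. Put $\rho_v=BG_v$. Apply Algorithm 1 to all intermediate coefficients at each $v$ with $t_i\le\rho_v$.
> 4. Build $\hat f$ from the base part, the coarse coefficients and those of step 3. On each path, maximize $\hat f$ to within $\varepsilon$ and evaluate $f$ there. Return the best of these $|P|$ points.

The quantity $G_v$ estimates the unresolved squared norm in the subtree of $v$. A discovery at one vertex raises the resolution of all its ancestors, which Algorithm 1 serves with the same evaluations.

### 4.3 Theoretical Results

The upper bounds combine Lemmas 4 and 5 with Proposition 6. The lower bounds hide bumps whose heights are set by the same shares.

**Theorem 7.** *For every tree and every small $\varepsilon$,*
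$$N^{\rm det}(\varepsilon)\asymp W_{\alpha+1}\,\varepsilon^{-2\alpha},\tag{3}$$
$$N^{\rm non}(\varepsilon)\asymp W_{\alpha}\,\varepsilon^{-2\alpha},\tag{4}$$
$$N^{\rm ada}(\varepsilon)\ge c\,(W_{\alpha-1}+M^\alpha)\,\varepsilon^{-2\alpha}.\tag{5}$$
*Algorithm 2 attains (5) up to a constant if $\alpha>1$, or if $\alpha<1$ and $|P|\ge M$. It attains (5) up to a factor $CJ^2$ if $\alpha=1$. All three lower bounds hold for every $\varepsilon\le c$.*

The condition $|P|\ge M$ holds whenever every categorical variable has at least two settings. For thinner trees with smooth components, another term appears.

**Proposition 8.** *Let $\alpha<1$. Let $m_h$ be the number of vertices with $h_v=h$, and put $U=\max_h m_h^{1-\alpha}h^\alpha$. For every tree and every small $\varepsilon$,*
$$cJ^{-C}(|P|+U)\,\varepsilon^{-2\alpha}\le N^{\rm ada}(\varepsilon)\le CJ^{C}(|P|+U)\,\varepsilon^{-2\alpha}.$$

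The proofs also give a statement about regression.

**Corollary 9.** *For small $\varepsilon$, a random design of $CW_\alpha\varepsilon^{-2\alpha}$ points recovers any fixed $f\in\mathcal B$ to uniform error $\varepsilon$ with probability at least $0.99$. Yet after any $cW_{\alpha+1}\varepsilon^{-2\alpha}$ exact evaluations, the posterior standard deviation of the Gaussian process with covariance $k_{\mathcal T}$ exceeds $\varepsilon$ somewhere.*

### 4.4 Practical Considerations

Bound (3) applies to every acquisition rule with deterministic initialization and tie-breaking. This includes Add-Tree-GP-UCB [1] run in that way, under any deterministic hyperparameter schedule. A randomly initialized run is subject only to (5), and we do not know whether it attains that bound.

Our algorithms establish complexity bounds and have not been tested numerically. Their constants are not optimized. The results do not cover noisy evaluations, and the randomized upper bounds require $\varepsilon$ to be small.

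## 5 Examples

The table gives the order of $\varepsilon^{2\alpha}N(\varepsilon)$ for four trees of height $M\ge2$. In the caterpillar, every internal vertex has two children, at least one of which is a leaf. The spider consists of $M$ paths of $M$ vertices that share only the root. It models a choice among $M$ pipelines with additive stages.

| Tree | Deterministic | Non-adaptive randomized | Adaptive randomized |
|---|---|---|---|
| Perfect binary | $2^M$ | $2^M$ | $2^M$ |
| Single path | $M^{\alpha+1}$ | $M^\alpha$ | $M^\alpha$ |
| Caterpillar | $M^{\alpha+1}$ | $M^{\max(\alpha,1)}$ | $M^{\max(\alpha,1)}$ |
| Spider ($\alpha\ne1$) | $M^{\alpha+2}$ | $M^{\alpha+1}$ | $M^{\max(\alpha,1)}$ |

Indeed, for $\beta>0$ the four widths have orders $2^M$, $M^\beta$, $M^{\max(\beta,1)}$ and $M^{\beta+1}$. For the caterpillar, use $|P|\le W_\beta\le|V|$ when $\beta\le1$, and $M\le W_\beta^{1/\beta}\le|V|$ when $\beta\ge1$. In the first three rows, (4) already matches (5).

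On perfect binary trees the leaves dominate and there is no gap. On the spider with $\alpha>1$, randomization saves a factor $M$ and adaptivity saves another.

## 6 Conclusion

How much information an exact evaluation shares along a path depends on how it is chosen. Randomization lowers the index of the relevant width by one. Adaptivity lowers it by one more, until the cost of resolving long paths takes over. The logarithmic factors at $\alpha=1$ and in Proposition 8 remain open, as does the randomized complexity at coarse accuracy.

## References

[1] X. Ma and M. B. Blaschko, "Additive tree-structured conditional parameter spaces in Bayesian optimization: A novel covariance function and a fast implementation," *IEEE TPAMI*; arXiv:2010.03171, 2020.

[2] R. Jenatton, C. Archambeau, J. González and M. Seeger, "Bayesian optimization with tree-structured dependencies," *ICML*, 2017.

[3] K. Kandasamy, J. Schneider and B. Póczos, "High dimensional Bayesian optimisation and bandits via additive models," *ICML*, 2015.

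[4] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *JMLR*, 2011.

[5] S. Salgia, S. Vakili and Q. Zhao, "Random exploration in Bayesian optimization: Order-optimal regret and computational efficiency," *ICML*, 2024.

[6] W. Xu, Y. Jiang, E. T. Maddalena and C. N. Jones, "Lower bounds on the noiseless worst-case complexity of efficient global optimization," *J. Optim. Theory Appl.*, 2024.

[7] P. Mathé, "Random approximation of Sobolev embeddings," *J. Complexity*, 1991.

[8] R. J. Kunsch, "Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods," arXiv:1712.03843, 2017.

[9] S. Heinrich, "Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case," *J. Complexity*, 2024.

[10] D. Krieg, E. Novak and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.

[11] D. Krieg, "Randomized versus deterministic optimization for convex and symmetric input classes," arXiv:2611.37642, 2026.

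[12] H. Tyagi and J. Vybíral, "Learning general sparse additive models from point queries in high dimensions," arXiv:1801.08499, 2018.

[13] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[14] D. L. Donoho, "Interpolating wavelet transforms," technical report, Stanford University, 1992.

[15] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[16] N. Aronszajn, "Theory of reproducing kernels," *Trans. AMS*, 1950.

[17] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, 1994.

[18] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *CRYPTO*, 2016.

## Appendix A: Proofs of Theoretical Results

For small $\varepsilon$, any fixed polynomial in $|V|$ and $\log(1/\varepsilon)$ is at most any fixed positive power of $1/\varepsilon$. We use this finitely many times. In upper bounds it suffices to reach error $C\varepsilon$ and then rescale $\varepsilon$.

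### A.1 Shares, Coefficients and Sketches

*Proof of Lemma 4.* A single vertex has share one. Otherwise, construct shares inductively on the subtrees of the root's children, and let $S$ be the sum of their widths. Set $\sigma_r=(1+S^{1/\beta})^{-1}$ and multiply all other shares by $1-\sigma_r$. Each path then has total share one, and the children's weights sum to
$$S(1-\sigma_r)^{-\beta}=(1+S^{1/\beta})^\beta=w_r.$$

Choose a leaf $p$ with probability $w_p/W_\beta$, and call its path the *$\beta$-random path*. It contains $v$ with probability $w_v/W_\beta$. Taking the expectation of its total share gives the identity in (1). Shares are nondecreasing toward the leaves, so every leaf has share at least $1/M$. This gives the inequality. ∎

*Proof of Lemma 5.* On a child $Q'$ of $Q$ we have $I_{Q'}g-I_Qg=I_{Q'}(g-I_Qg)$. The partial sums of the expansion are therefore the piecewise interpolants of $g$, which converge uniformly because $g$ is continuous. Part 1 holds because the $\chi_\theta$ of one size are uniformly bounded and have bounded overlap.

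For part 2, extend $g$ to $H^s(\mathbb R^d)$ with comparable norm. Fix a type and a number $s_0\in(d/2,s)$. Periodization of the Fourier transform, Parseval's identity and Cauchy–Schwarz give
$$\sum_{z\in2^{-j}\mathbb Z^d}|u(z)|^2\le C2^{jd}\int(1+|2^{-j}\omega|)^{2s_0}|\hat u(\omega)|^2\,d\omega.$$
Apply this to $u(z)=\sum_ia_ig(z+2^{-j}y_i)$. The functional (2) annihilates polynomials of degree below $\kappa$, so $|\hat u(\omega)|\le C\min(1,|2^{-j}\omega|^\kappa)|\hat g(\omega)|$. Since $\tau^{1/\alpha}=2^{2j\nu}$, the contribution of this type to part 2 is at most
$$C\int\sum_{j\ge0}2^{2js}\min\big(|2^{-j}\omega|^{2\kappa},|2^{-j}\omega|^{2s_0}\big)|\hat g(\omega)|^2\,d\omega\le C\int|\omega|^{2s}|\hat g(\omega)|^2\,d\omega.$$
The last step uses $s_0<s<\kappa$.

Part 3 follows from parts 1 and 2 by summing a geometric series. The count in part 4 is at most $C\sum_\tau\min(\tau,\delta^{-2}\tau^{-1/\alpha})\le C\delta^{-2\alpha/(\alpha+1)}$. ∎

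*Proof of Proposition 6.* Working down from the root, increase the children's budgets until every internal budget equals the sum of its children's. Give each leaf $p$ exactly $\lceil Lb_p\rceil$ slots, using the increased budget. This carries out step 1.

Call a coefficient *large* if its magnitude exceeds $\delta=\varepsilon^{1+\alpha/2}$. By Lemma 5, each vertex has at most $CL\varepsilon^\gamma$ large coefficients, where $\gamma=\alpha^2/(1+\alpha)$.

Fix a listed coefficient and condition on its slot. Every other vertex on that slot's path has at least $L$ slots, so it places a large coefficient there with probability at most $C\varepsilon^\gamma$. Thus the estimate has error at most $M\delta\le\eta$, except with probability $CM\varepsilon^\gamma\le\varepsilon^{\gamma/2}$.

The median of $2R-1$ repetitions fails with probability at most $4^R\varepsilon^{\gamma R/2}$. There are at most $|V|Lb_r\le L^3$ listed coefficients. For a constant $R$ with $\gamma R/2\ge6\alpha+1$, the total failure probability is at most $4^R\varepsilon\le0.01$. ∎

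All sizes used below are at most $L^2$. Hence errors of order $\eta$ in the coefficients change the function on any path by at most
$$CM\log(1/\varepsilon)\,\eta\le\varepsilon.\tag{6}$$

### A.2 Upper Bounds

*Proof of the upper bounds in (3) and (4).* Given shares $\sigma_v$, keep the base part and all coefficients of size at most $L\sigma_v^{-\alpha}$ at each $v$. By Lemma 5 and Cauchy–Schwarz, the uniform error on any path is at most
$$C\varepsilon\sum_{v\in l}\|f_v\|_{\mathcal H}\sqrt{\sigma_v}\le C\varepsilon.$$

For (3), take the $(\alpha+1)$-shares and read the coefficients individually. By (1), this costs $CL\sum_v\sigma_v^{-\alpha}=CLW_{\alpha+1}$ evaluations. For (4), take the $\alpha$-shares, apply Algorithm 1 with budget $Cw_v$, and use (6). In both cases, return a point that maximizes the approximation to within $\varepsilon$. ∎

*Proof of the claims about Algorithm 2.* Put $e_i=\tau_i^{1/\alpha}\theta_i^2$. Then
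$$\sum_ie_i\le C,\qquad|\theta_i|=\varepsilon\sqrt{e_iq_i}.$$
Let $\xi_i$ indicate that the intermediate coefficient $i$ is sampled.

**Cost.** The expected length of the first list at $v$ is at most $CL(1+\sum_t t^{1-1/\alpha})$, where $t$ runs through a geometric progression in $(1,T_v]$. This is at most $CLw_v$ for $\alpha>1$, $CLJ$ for $\alpha=1$, and $CL$ for $\alpha<1$. By Chernoff's bound, no list exceeds twice its bound, except with probability $|V|e^{-L/3}\le0.01$. So step 1 can use the budget $Cw_v$, $CJP_v$ or $CP_v$, respectively.

Suppose the first sketch succeeds. Then every sampled coefficient satisfies $\hat e_i\le16e_i$, and it satisfies $\hat e_i\ge e_i$ if $|\theta_i|>3\eta$. In particular, $G_r\le16\sum_i\xi_ie_i/q_i$. By Markov's inequality, this sum is bounded by a constant with probability at least $0.99$.

Since $G_v$ is at least the sum of its values at the children, step 3 can use the budget $C(BG_v+P_v)$. The total cost is therefore $CL(W_{\alpha-1}+B)$ for $\alpha\ne1$, and $CL(J|P|+B)$ for $\alpha=1$. We let the algorithm give up if it would exceed these bounds.

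**Reduction of the error.** Let $l$ be the path of a maximizer of $f$. Because step 4 compares exact values, it suffices to approximate $f$ on $l$. Omitting the fine coefficients costs $C\varepsilon$, by Lemma 5 and $\sum_{v\in l}T_v^{-1/\alpha}\le2$.

For each $v\in l$ and each intermediate size, select one coefficient of largest magnitude. Discard those of magnitude at most $3\eta$, whose sizes are covered by (6). The remaining set $\mathcal I$ is not random. Order it with deeper vertices first, and put
$$S_i=\sum_{j\in\mathcal I,\ j<i}\xi_je_j/q_j,\qquad\lambda_i=t_i/B\le1.$$
If $i$ belongs to $v$ and the first sketch succeeds, then $S_i\le G_v$. Its size is therefore omitted at $v$ only if $S_i<\lambda_i$. When both sketches succeed, the uniform error on $l$ is at most $C\varepsilon(1+Y)$, where
$$Y=\sum_{i\in\mathcal I}\sqrt{e_iq_i}\;\mathbf 1[S_i<\lambda_i].\tag{7}$$

**A stopping inequality.** For every $\lambda>0$,
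$$\sum_{i\in\mathcal I}\min(q_i,e_i/\lambda)\Pr[S_i<\lambda]\le2.\tag{8}$$
Indeed, $X_i=\xi_i\min(1,e_i/(\lambda q_i))$ is independent of $S_i$ and has mean $\min(q_i,e_i/\lambda)$. In the sum $\sum_iX_i\mathbf 1[S_i<\lambda]$, the term at the last index with $S_i<\lambda$ is at most one. The earlier terms total at most $S_i/\lambda<1$. Taking expectations proves (8).

**Bounding $\mathbb EY$.** Write $\pi_i=\Pr[S_i<\lambda_i]$ and split $\mathcal I$ into three classes.

First, suppose $e_i/q_i\le\lambda_i$. At most $M$ such indices have a given $t_i=t$, and (8) with $\lambda=t/B$ gives $\sum e_i\pi_i\le2t/B$ over them. By Cauchy–Schwarz, they contribute at most
$$\sqrt{2M/B}\;t^{(1-1/\alpha)/2}.$$
Summed over the geometric progression $1<t\le M^\alpha$, the last factor gives $O(M^{(\alpha-1)/2})$, $O(J)$ or $O(1)$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. By the choice of $B$, this class contributes $O(1)$.

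Second, suppose $e_i/q_i>1$. Taking $\lambda=1$ in (8) gives $\sum q_i\pi_i\le2$. This class contributes at most $(2\sum e_i)^{1/2}\le C$.

Third, suppose $\lambda_i<e_i/q_i\le1$. Group these indices by $\lambda/2<e_i/q_i\le\lambda$ for $\lambda=1,\frac12,\frac14,\dots$ Within a group, (8) gives $\sum q_i\pi_i\le4$, and $\sqrt{e_iq_i}\le q_i\sqrt\lambda$. The contributions $4\sqrt\lambda$ have a bounded sum.

Thus $\mathbb EY\le C$, and $Y$ is bounded by a constant with probability at least $0.99$. The five exceptional events have total probability at most $0.05$. ∎

*Proof of the upper bound in Proposition 8.* Run Algorithm 2 with $\rho_v=(h_vG_v)^\alpha$.

Let $A_v$ be the sum of $(2h_u)^{\alpha/(1-\alpha)}$ over the vertices $u$ in the subtree of $v$ for which $h_u$ is a power of two. One such vertex has $2h_u\ge h_v$, so $\rho_v\le G_v^\alpha A_v^{1-\alpha}$. By Hölder's inequality, $C(G_v^\alpha A_v^{1-\alpha}+P_v)$ is a budget. Since $A_r^{1-\alpha}\le CJU$, the cost is $CL(|P|+JU)$.

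The error bound (7) now holds with $\lambda_i=1/(h_{v(i)}q_i)\in[1/M,M]$, where $v(i)$ is the vertex of $i$. Group the indices by $\lambda/2<\lambda_i\le\lambda$, using $O(J)$ powers of two $\lambda$. Fix a group and apply (8) and Cauchy–Schwarz. The indices with $q_i\le e_i/\lambda$ contribute at most $(2\sum e_i)^{1/2}$. The others contribute at most
$$\Big(2\sum_i\lambda q_i\Big)^{1/2}\le\Big(4\sum_{i\in\mathcal I}\frac1{h_{v(i)}}\Big)^{1/2}\le CJ.$$
Here we used that heights along a path are distinct, and that each vertex has $O(J)$ intermediate sizes. Hence $\mathbb EY\le CJ^2$. Replacing $\varepsilon$ by $\varepsilon/(CJ^2)$ finishes the proof. ∎

### A.3 Lower Bounds

We use the standard bump construction, as in [4].

**Lemma 10.** *There is a constant $c_0>0$ such that for every real $K\ge1$ there are $\lceil K\rceil$ functions $\psi_i$ on $\Omega$ with disjoint supports and*
$$\max\psi_i=-\min\psi_i=c_0K^{-1/(2\alpha)},\qquad\Big\|\sum_ia_i\psi_i\Big\|_{\mathcal H}\le\|a\|_2.$$

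*Proof.* Take a smooth function supported inside $\Omega$ with maximum $1$ and minimum $-1$. Place rescaled copies in the cubes of side $1/m$, where $m=\lceil K^{1/d}\rceil$. For each integer $j\ge0$, a combination with weights $a$ has $H^j$ norm at most $C_jm^{j-d/2}\|a\|_2$. Hölder's inequality on the Fourier side gives the bound $Cm^\nu\|a\|_2$ in $H^s$. Multiply the copies by $c_0K^{-\nu/d}$. ∎

Put $L_0=(c_0/(4\varepsilon))^{2\alpha}$ and assume $L_0\ge8$. Given shares, apply Lemma 10 at $v$ with $K_v=L_0\sigma_v^{-\alpha}$. The bumps at $v$ then have height $4\varepsilon\sqrt{\sigma_v}$.

*Proof of the lower bound in (3).* We use the trace argument familiar from uniform approximation; see [8]. Take the $(\alpha+1)$-shares and write $W=W_{\alpha+1}$. By (1), there are at least $L_0W$ bumps in total. Let $\Phi(x)$ list their values at $x$, with zeros for vertices off its path. The function $\langle a,\Phi(\cdot)\rangle$ lies in $\mathcal B$ whenever $\|a\|_2\le1$.

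Draw $x$ as follows. Take the $(\alpha+1)$-random path. Independently at each of its vertices, choose a uniform bump and then, by a fair coin, its maximizer or its minimizer. The matrix $\mathbb E\,\Phi(x)\Phi(x)^\top$ is diagonal, with entries
$$\frac{w_v}{W}\cdot\frac{16\varepsilon^2\sigma_v}{\lceil K_v\rceil}\ge\frac{8\varepsilon^2}{L_0W}.$$

Given at most $L_0W/2$ inputs, let $\Pi$ be the projection onto the orthogonal complement of their vectors $\Phi$. Its rank is at least $L_0W/2$, so $\mathbb E\|\Pi\Phi(x)\|_2^2\ge4\varepsilon^2$. Hence some $f\in\mathcal B$ vanishes at all these inputs and has $\max f\ge2\varepsilon$.

Apply this to the $n$ queries and the output of the algorithm on the zero function. If $n+1\le L_0W/2$, the algorithm behaves identically on $f$ and fails. ∎

*Proof of Corollary 9.* The first statement was shown in the proof of the upper bound in (4). The posterior standard deviation at $x$ is the supremum of $f(x)$ over those $f\in\mathcal B$ that vanish on the design. The preceding proof therefore gives the second statement. ∎

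*Proof of the lower bounds in (4) and (5).* Draw a $\beta$-random path. Independently at each of its vertices, plant one uniformly chosen bump multiplied by $\sqrt{\sigma_v}$. Set all other components to zero. Then $f\in\mathcal B$ and $\max f=4\varepsilon$.

An input *hits* $v$ if its path contains $v$ and its coordinate lies in the support of a bump planted there. Let $Z$ be the total share of the vertices hit by the output. Success requires $Z\ge3/4$. So if $\mathbb EZ\le1/4$, the success probability is at most $1/3$. By averaging, we may fix the algorithm's internal randomness.

**The bound $W_\alpha$.** Take $\beta=\alpha$, and let $n_v$ of the non-adaptive queries pass through $v$. Condition on a planted path containing $v$ and on all its other bumps. Run the algorithm with the bump at $v$ removed. The true output can hit $v$ only if one of the queries or the output of this run does. This has probability at most $(n_v+1)/K_v$. Since $\sum_v\sigma_vn_v=n$,
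$$\mathbb EZ\le\sum_v\frac{w_v}{W_\alpha}\,\sigma_v\,\frac{n_v+1}{K_v}\le\frac{n}{L_0W_\alpha}+\frac1{L_0}.$$

**The bound $M^\alpha$.** Plant on a fixed longest path, with $\sigma_v=1/M$. The same removal argument applies to adaptive algorithms, with $n$ in place of $n_v$. It gives $\mathbb EZ\le(n+1)/(L_0M^\alpha)$.

**The bound $W_{\alpha-1}$.** For $\alpha>1$, take $\beta=\alpha-1$. A fixed input with path $l$ hits some vertex with probability at most
$$\sum_{v\in l}\frac{w_v}{W_{\alpha-1}K_v}=\sum_{v\in l}\frac{\sigma_v}{L_0W_{\alpha-1}}=\frac1{L_0W_{\alpha-1}}.$$
For $\alpha\le1$, plant a single bump with share one at a uniform leaf, which gives the same bound. If none of the $n+1$ points produced on the zero function hits a vertex, then the true run is identical and $Z=0$. Thus $\mathbb EZ\le(n+1)/(L_0W_{\alpha-1})$. ∎

The last proof needs the following fact. It follows from the $\Omega(\sqrt R)$ approximate degree of OR on $R$ bits [17] and the duality between approximate degree and bounded indistinguishability [18].

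**Lemma 11 ([17], [18]).** *For every $k\ge1$ there are $R\le Ck^2$ and distributions $\mu_0,\mu_1$ on $\{0,1\}^R$ that have the same marginals on every set of at most $k$ coordinates and satisfy $\mu_1(a\ne0)-\mu_0(a\ne0)\ge1/2$.*

*Proof of the lower bound in Proposition 8.* Let $h$ attain $U$, put $m=m_h$, and let $m_0\ge20$ be a large constant. If $m>h$, then $U\le|P|$. If $m<m_0$, then $U\le m_0M^\alpha$. Both cases follow from (5), so assume $m_0\le m\le h$.

From each vertex of height $h$, choose a descending chain of $h$ vertices and call it a *leg*. Every input meets at most one leg. Declare a uniformly random leg *good*. Apply Lemma 11 with $k=\lceil\log_2(20h)\rceil$, and Lemma 10 with
$$K=\Big(\frac{c_0^2h}{64mR\varepsilon^2}\Big)^{\alpha}\ge4R.$$
Independently at each leg vertex, mark a uniformly random ordered tuple of $R$ distinct bumps, and draw a string $a$ from $\mu_1$ on the good leg and from $\mu_0$ elsewhere. Give the marked bumps the weights $a/\sqrt{mhR}$, and set all other components to zero. Then $f\in\mathcal B$, and a leg vertex has $\max f_v=(8\varepsilon/h)\mathbf 1[a\ne0]$.

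By Hoeffding's inequality, the fraction of nonzero strings on every leg is within $1/8$ of its mean, except with probability $2me^{-h/32}\le1/20$. Outside this exceptional event, every input that avoids the good leg is at least $2\varepsilon$ below the maximum.

Compare this with a null experiment in which the good leg also uses $\mu_0$. Stop either run just before it has queried the supports of $k+1$ marked bumps at one vertex of the good leg. Conditional on everything except that leg's strings, the stopped run reads at most $k$ bits of each string. It therefore has the same law in both experiments.

In the null experiment, the identity of the good leg is independent of the run. The output meets it with probability at most $1/m$. More than $n_0=\lfloor K/(4R)\rfloor$ queries meet it with probability at most $4Rn/(mK)$.

During the first $n_0$ such queries, each newly visited support at a given vertex is marked with conditional probability at most $R/(K-n_0)\le2R/K$. So the probability of stopping during these queries is at most
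$$h\binom{n_0}{k}(2R/K)^k\le h2^{-k}\le1/20.$$

The success probability in the true experiment is thus at most $3/20+4Rn/(mK)$. This is below $2/3$ when $n\le mK/(10R)$. Finally,
$$mK/R\ge c\,U\varepsilon^{-2\alpha}R^{-1-\alpha},\qquad R\le CJ^2.$$
Together with (5), this proves the claim. ∎
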